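# Parametrized Half-Hyperbolic Tangent Neural Network Operators with Complex Slopes: The Sharp Order Barrier for a Fixed Density

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study approximation on a compact interval by linear combinations of the functions $K_j(nx-k)$, where $K_1,\dots,K_m$ are fixed neural networks of any depth whose first layer consists of half-hyperbolic tangent neurons with complex parameters. We assume that the networks meet no pole on the real line or when their first-layer neurons take the values $\pm1$, and that the uniform norms of the approximants on $\mathbb R$ are at most $e^{o(n)}$. If the first-layer slopes lie on $s$ rays of the open right half-plane, we prove that the error is $o(n^{-s})$ only for polynomials of degree less than $s$. In particular, real slopes give no better order than $1/n$ at any depth. The bound is sharp: for every $s$ we construct a real-valued one-hidden-layer density with $s$ complex slopes whose operators have order $n^{-s}$. For one hidden layer we also determine the best order for every prescribed finite set of slopes.

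**Keywords:** parametrized half-hyperbolic tangent function; complex-valued neural network operators; saturation; lower bounds; Strang–Fix conditions; deep networks

**MSC:** 41A25; 41A27; 41A30; 41A40

## 1. Motivation

A neural network (NN) operator starts from one density function, made of a few neurons, which is dilated and moved to the nodes $k/n$. The quantitative theory of these operators goes back to [2]. Anastassiou and Karateke [1] use the activation $(1-\alpha e^{-\gamma x})/(1+\alpha e^{-\gamma x})$, with $\alpha,\gamma>0$, to build operators $\Theta_n$ for complex-valued functions. For $0<\lambda<1$ and smooth $f$, their trigonometric and hyperbolic Taylor formulae give the uniform rate $n^{-\lambda}$. They reach $n^{-3\lambda}$ at points where several derivatives of $f$ vanish, or after subtracting terms that contain those derivatives.

We ask how far the uniform rate can be improved within the architecture

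$$g_n(x)=c_0+\sum_{j=1}^m\sum_k c_{j,k}K_j(nx-k).\tag{1}$$

The networks $K_j$ may have any width and depth, but they do not depend on $n$. The finitely many coefficients may depend on $f$ and $n$ in any way. For the lower bounds we require that the $K_j$ avoid poles (Definition 1, which every real tanh network satisfies) and that $\sup_{\mathbb R}|g_n|\le e^{o(n)}$.

In [1] the values of the operators are complex, while the slope $\gamma$ is real. The answer to our question depends on the complex arguments of the first-layer slopes.

- If these slopes have $s$ different arguments, the order is at most $n^{-s}$ for every function other than a polynomial of degree less than $s$ (Theorem 4).
- The order $n^{-s}$ is attained with one hidden layer and $s$ explicit slopes (Theorems 1 and 2).
- For one hidden layer and prescribed slopes, the best order is decided by an arithmetic condition on the periods $2\pi i/\gamma$ (Theorem 5).

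Costarelli and Spigler [3] obtained the order $1/n$ for logistic and tanh operators. Costarelli and Vinti studied saturation for max-product operators [4], and higher orders under assumptions on the discrete moments of the density [5]. These results concern particular operators. Theorem 4 concerns all choices of coefficients within the growth condition, and densities of all depths.

High rates are known when the inner parameters may change with $n$, as in [6,7]. Goebbels [7] also gives counterexamples in smoothness classes for that setting. Fu and Wang [8] obtain optimal multivariate Sobolev rates with equally spaced offsets, by reducing the weights from $n$ to $n/\log n$. This widens the density, as in the theory of approximate approximations [9]. The rates proved for complex-valued networks in [10] match those of real networks. Thus the rate $n^{-s}$ with $O(n)$ neurons is not new in itself. To our knowledge, the new results are its attainment by a fixed finite tanh density, the matching lower bound at every depth, and the resulting separation between real and complex slopes.

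Several tools come from elsewhere. Polynomial reproduction is obtained through the conditions of Strang and Fix [11]. Proposition 3 adapts standard arguments for shift-invariant spaces [12,13]. Continuing a deep tanh network off a countable set is Fefferman's idea [14], which Vlačić and Bölcskei [15] combined with Kronecker's theorem. Both works concern identifiability.

Section 2 introduces the activation function and the networks. Section 3 constructs the densities, and Section 4 defines the operators. Section 5 proves the upper and lower bounds, and Section 6 concludes.

Throughout, $\|\cdot\|_J$ is the supremum norm on $J$, and $\|\cdot\|_\infty=\|\cdot\|_{[a,b]}$ with $a<b$. The positive constants $C,c,\delta$ may change from line to line.

## 2. Activation Function: The Half-Hyperbolic Tangent with Complex Parameters

Let $\mathbb C_+=\{\gamma:\operatorname{Re}\gamma>0\}$. A *neuron* is a function

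$$\widehat h_{\alpha,\gamma}(z):=\frac{1-\alpha e^{-\gamma z}}{1+\alpha e^{-\gamma z}},\qquad \alpha\in\mathbb C\setminus\{0\},\quad\gamma\in\mathbb C_+.$$

Its *slope* is $\gamma$, its *direction* is $\theta=\operatorname{Im}\gamma/\operatorname{Re}\gamma$, and its *period* is $T_\gamma=2\pi i/\gamma$. Two slopes have the same direction exactly when they have the same argument. Slopes with negative real part give nothing new, because $\widehat h_{\alpha,-\gamma}=-\widehat h_{1/\alpha,\gamma}$.

Replacing $z$ by $z+\tau$ multiplies $\alpha$ by $e^{-\gamma\tau}$. For $z=x+iy$ we have $|e^{-\gamma z}|=e^{-(x-\theta y)\operatorname{Re}\gamma}$. Hence, when $|x-\theta y|$ is large,

$$\bigl|\widehat h_{\alpha,\gamma}(z)-\operatorname{sgn}(x-\theta y)\bigr|\le Ce^{-\delta|x-\theta y|}.\tag{2}$$

**Definition 1.** A *network* is a function $K(z)=\Psi(h_1(z),\dots,h_N(z))$, $N\ge1$. Here $h_1,\dots,h_N$ are neurons. The formula $\Psi$ is built from its variables and complex constants by finitely many additions, multiplications, and applications of functions meromorphic on $\mathbb C$. The slopes and directions of $K$ are those of $h_1,\dots,h_N$.

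A formula is *defined* at a point if its evaluation there meets no pole. The network is *admissible* if $K$ is defined on $\mathbb R$ and $\Psi$ is defined on $\{-1,1\}^N$. It is *shallow* if $\Psi$ is affine.

Every real feedforward tanh or logistic network is admissible, with the single direction $0$. A shallow network is admissible whenever its neurons have no real poles.

Let $\mathcal E$ be the space of smooth functions $\mathbb R\to\mathbb C$ that decay exponentially, together with each of their derivatives.

**Proposition 1.** *Let $K$ be a network with directions $\theta_1,\dots,\theta_s$, and suppose that $\Psi$ is defined on $\{-1,1\}^N$. Put $F(z)=K(z)-K(z-1)$ and $D(x+iy)=\min_\nu|x-\theta_\nu y|$. Then:*

*(1) When $D(z)$ is large, $F$ is defined at $z$ and $|F(z)|\le Ce^{-\delta D(z)}$.*

*(2) The set $\Omega_K$ of those $z$ for which $K$ is defined on $z+\mathbb Z$ is open and has countable complement.*

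*(3) If $K$ is admissible, then $F\in\mathcal E$.*

**Proof.** When $D(z)$ is large, estimate (2) puts the first-layer vectors at $z$ and $z-1$ within $Ce^{-\delta D(z)}$ of the same point of $\{-1,1\}^N$. Since $\Psi$ is holomorphic near that point, part (1) follows.

We show by induction that every subformula of $K$ is defined off a closed countable set. This is clear for neurons, sums and products. Suppose that $u$ is holomorphic off such a set, and that a meromorphic function $\varphi$ is applied to it. The domain of $u$ is connected. Also, $u$ is not identically equal to a pole of $\varphi$, because $K$ is defined at large real points. Hence the preimage under $u$ of the poles of $\varphi$ is countable and relatively closed, which completes the induction.

By part (1), the exceptional set $E$ of $K$ meets each horizontal strip of finite height in a bounded set. So $E+\mathbb Z$ is also closed and countable, which proves part (2). Part (3) follows from part (1) and Cauchy's estimates. □

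**Proposition 2.** *For $q\in\mathbb N$ and $\gamma\in\mathbb C_+$,*

$$\widehat h_{1,q\gamma}=\frac1q\sum_{\omega^q=-1}\widehat h_{-\omega,\gamma},$$

*and none of these neurons has a real pole.*

**Proof.** Put $v=e^{-\gamma z}$. For $|v|<1$, the average of $1+2\sum_{l\ge1}(\omega v)^l$ over the roots $\omega$ is $1+2\sum_{l\ge1}(-v^q)^l$. This gives the identity. A pole of any of these neurons satisfies $v^q=-1$. It is therefore an odd multiple of $\pi i/(q\gamma)$, which is not real. □

## 3. Construction of Density Functions of Order $s$

For $\gamma\in\mathbb C_+$, consider the density of [1] with $\alpha=1$, indexed here by its slope:

$$A_\gamma(t):=\tfrac14\bigl(\widehat h_{1,\gamma}(t+1)-\widehat h_{1,\gamma}(t-1)\bigr)\in\mathcal E .$$

With $\mathcal FA(\xi)=\int_{\mathbb R}A(t)e^{-i\xi t}\,dt$, we have

$$\mathcal FA_\gamma(\xi)=\frac{\beta\sin\xi}{\sinh(\beta\xi)},\qquad\beta=\frac\pi\gamma.\tag{3}$$

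For real $\gamma$, this follows from the classical transform $\pi\xi/\sinh(\pi\xi/2)$ of $\operatorname{sech}^2t$. It extends to $\mathbb C_+$ because both sides are holomorphic in $\gamma$.

The zeros of (3) at $2\pi k$, $k\ne0$, are simple. A product of $s$ such transforms has zeros of order $s$. For suitable slopes, partial fractions turn a multiple of this product into the transform of a finite network.

**Theorem 1.** *Let $\beta\in\mathbb C_+$, let $r_1,\dots,r_s$ be distinct rational numbers, and put*

$$\beta_j=\beta+ir_j,\qquad\gamma_j=\pi/\beta_j .$$

*There is a finite linear combination $\Phi$ of real translates of $A_{\gamma_1},\dots,A_{\gamma_s}$ such that*

$$\sum_{k\in\mathbb Z}P(k)\Phi(t-k)=P(t),\qquad t\in\mathbb R,\tag{4}$$

*for every polynomial $P$ of degree less than $s$. If $\beta>0$ and $\{r_1,\dots,r_s\}$ is symmetric about $0$, then $\Phi$ can be chosen real-valued and even.*

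**Proof.** Let $\epsilon=0$ for odd $s$ and $\epsilon=1$ for even $s$. If $a_1,\dots,a_s$ are distinct modulo $\pi i$, then

$$\frac{\cosh^\epsilon u}{\prod_j\sinh(u+a_j)}=\sum_{j=1}^s\frac{\cosh^\epsilon a_j}{\sinh(u+a_j)\prod_{l\ne j}\sinh(a_l-a_j)}.\tag{5}$$

Indeed, both sides change sign under $u\mapsto u+\pi i$, have the same principal parts, and tend to $0$ as $|\operatorname{Re}u|\to\infty$. Their difference vanishes by Liouville's theorem.

Choose $M\in\mathbb N$ so that $M/(r_l-r_j)$ is an integer whenever $l\neq j$, and define

$$G(\xi):=\frac{\sin\xi\,\sin^{s-1}(M\xi)\,\cosh^\epsilon(\beta\xi)}{\prod_j\sinh(\beta_j\xi)} .$$

Apply (5) with $u=\beta\xi$ and $a_j=ir_j\xi$. By (3) and continuity,

$$G=\sum_{j=1}^sp_j\,\mathcal FA_{\gamma_j},\qquad p_j(\xi)=\frac{\cos^\epsilon(r_j\xi)}{\beta_j}\prod_{l\ne j}\frac{\sin(M\xi)}{i\sin((r_l-r_j)\xi)} .$$

By the choice of $M$, each $p_j$ is a finite linear combination of functions $e^{i\tau\xi}$ with $\tau\in\mathbb R$. So $G$ is the transform of a finite linear combination of real translates of the $A_{\gamma_j}$.

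The function $G$ is even and analytic on $\mathbb R$, and $G(0)=M^{s-1}/\prod_j\beta_j\ne0$. It has a zero of order at least $s$ at each $2\pi k$, $k\ne0$. Near $0$, the function $1/G$ is a power series in $\sin^2(\xi/2)$. Truncating this series gives a polynomial $q$ with

$$q(\sin^2(\xi/2))\,G(\xi)=1+O(\xi^s).$$

Let $\mathcal F\Phi$ be the left side. Then $\Phi$ has the required form. For $0\le d<s$, Poisson summation gives

$$\sum_k(t-k)^d\Phi(t-k)=\sum_k i^d(\mathcal F\Phi)^{(d)}(2\pi k)e^{2\pi ikt}=\begin{cases}1,&d=0,\\0,&d>0.\end{cases}$$

Expanding $P$ about $t$ proves (4). In the symmetric case $G$ and $q$ are real, so $\Phi$ is real and even. □

**Remark 1.** For $s=3$ there is a smaller example. Put

$$\Phi_0(t)=A_{2\pi}(t+\tfrac12)+A_{2\pi}(t-\tfrac12)-\operatorname{Re}\bigl[(1-i)A_{\pi(1-i)}(t)\bigr].$$

This is a network of eight neurons, with slopes $2\pi$ and $\pi(1\pm i)$. Formula (3) gives

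$$\mathcal F\Phi_0(\xi)=\frac{\sin^2\xi\,\sin(\xi/2)}{(\cosh\xi-\cos\xi)\sinh(\xi/2)}=1-\frac5{12}\xi^2+O(\xi^4).$$

Hence $\Phi(t)=\frac{11}6\Phi_0(t)-\frac5{12}\bigl(\Phi_0(t+1)+\Phi_0(t-1)\bigr)$ satisfies (4) for every quadratic polynomial.

## 4. Generation of the NN Operators and of a Local Projection

**Definition 2.** Let $\Phi\in\mathcal E$ satisfy (4), let $f\in C([a,b],\mathbb C)$, and let $n(b-a)\ge s$. For $\lceil na\rceil\le k\le\lfloor nb\rfloor$, put $y_k(f)=f(k/n)$. For smaller $k$, let $y_k(f)$ be the value at $k/n$ of the polynomial of degree less than $s$ that interpolates $f$ at the first $s$ nodes. For larger $k$, use the last $s$ nodes. Define

$$\Theta_{n,s}(f,x):=\sum_{k=\lceil na\rceil-\lceil\sqrt n\,\rceil}^{\lfloor nb\rfloor+\lceil\sqrt n\,\rceil}y_k(f)\,\Phi(nx-k).$$

This linear operator uses the same samples as $\Theta_n$. With $\Phi$ from Theorem 1, it is a one-hidden-layer network with $O(n)$ neurons.

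**Definition 3.** Let $\mathcal K=\{K_1,\dots,K_m\}$ be a family of admissible networks. We write $S_n(\mathcal K)$ for the space of all finite sums (1) with complex coefficients and $k\in\mathbb Z$. A sequence $g_n\in S_n(\mathcal K)$, given for all large $n$, is *moderate* if $\|g_n\|_{\mathbb R}\le e^{o(n)}$.

A sequence is moderate whenever the sum of the absolute values of its coefficients grows at most polynomially. This holds for $\Theta_{n,s}f$.

**Remark 2.** A lower bound needs some restriction of this kind, since $S_n(\{\widehat h_{1,1}\})$ is dense in $C([a,b],\mathbb C)$ for each fixed $n$. Indeed, if a measure $\mu$ annihilates this space, then $w\mapsto\int(1+we^{-nx})^{-1}d\mu(x)$ vanishes at every $w=e^k$, and hence near $0$. So $\mu$ annihilates all nonnegative powers of $e^{-nx}$, and $\mu=0$.

Let $K_0$ be one of the first-layer neurons of $\mathcal K$, and put $F_j=K_j-K_j(\cdot-1)$ for $0\le j\le m$. For $F\in\mathcal E$, define

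$$\Pi(F):=\Bigl\{\sum_{k\in\mathbb Z}c(k)F(\cdot-k):c\text{ is a polynomial}\Bigr\},\qquad\Pi(\mathcal K):=\sum_{j=0}^m\Pi(F_j).$$

**Proposition 3.** *There is an operator $\mathcal Pv(t)=\int_{\mathbb R}W(t,u)v(u)\,du$ with the following properties:*

*(1) $W(t+1,u+1)=W(t,u)$, and $|\partial_t^rW(t,u)|\le C_re^{-\delta_r|t-u|}$ with $\delta_r>0$ for every $r\ge0$.*

*(2) $\mathcal Pg=g$ for every $g\in S_1(\mathcal K)$.*

*(3) $\mathcal P$ maps polynomials into $\Pi(\mathcal K)$.*

**Proof.** For an exponentially decaying sequence $a=(a_k)$, write $a*F=\sum_ka_kF(\cdot-k)$. If $a\ne0$, then

$$\Pi(a*F)=\Pi(F).\tag{6}$$

To see this, note that convolution with $a$ acts on polynomials as $c\mapsto\sum_r\mu_rc^{(r)}$, where $\mu_r=\sum_ka_k(-k)^r/r!$. The $\mu_r$ are not all zero, because $\sum_ka_ke^{-ik\xi}$ is analytic and nonzero. So this action is onto, and (6) follows.

For $F,G\in\mathcal E$, put $Z_F(t,\xi)=\sum_kF(t-k)e^{ik\xi}$ and

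$$[F,G](\xi):=\int_0^1Z_F\overline{Z_G}\,dt=\sum_k\langle F,G(\cdot-k)\rangle_{L^2}\,e^{-ik\xi}.$$

This function is analytic and $2\pi$-periodic. We also have $Z_{a*F}=(\sum_ka_ke^{-ik\xi})Z_F$.

*One generator.* Let $0\ne F\in\mathcal E$. Then $[F,F]$ has finitely many zeros in a period, counted with multiplicity. If $[F,F](\xi_0)=0$ and $\zeta=e^{i\xi_0}$, then $Z_F(\cdot,\xi_0)=0$, so we may put

$$G:=\sum_{k\ge0}\zeta^kF(\cdot-k)=-\sum_{k<0}\zeta^kF(\cdot-k).$$

The first series shows exponential decay at $-\infty$, and the second shows it at $+\infty$. Thus $G\in\mathcal E$. Moreover, $F=G-\zeta G(\cdot-1)$ and $[F,F]=|1-\zeta e^{-i\xi}|^2[G,G]$.

After finitely many such divisions we reach a function $G$ with $[G,G]>0$. Define $B\in\mathcal E$ by $Z_B=[G,G]^{-1/2}Z_G$. Then $B$ has orthonormal integer translates, and $F=a*B$ for some exponentially decaying $a\ne0$. By analyticity, $[F,B']=0$ implies $[B,B']=0$ for any $B'\in\mathcal E$.

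*Several generators.* Treat $F_0,\dots,F_m$ in turn. Subtract from $F_j$ its orthogonal projection onto the translates of the functions $B_i$ already found. This projection has the form $\sum_ia_i*B_i$ with exponentially decaying sequences $a_i$. If the remainder is nonzero, apply the previous step to it and adjoin the resulting $B$.

We obtain finitely many $B_i\in\mathcal E$ whose integer translates are jointly orthonormal. Their closed span contains all integer translates of the $F_j$. By (6) and induction, $\Pi(B_i)\subset\Pi(\mathcal K)$. Put

$$W(t,u)=\sum_i\sum_kB_i(t-k)\overline{B_i(u-k)}.$$

Property (1) is immediate. Property (3) holds because $\int P(u)\overline{B_i(u-k)}\,du$ is a polynomial in $k$ whenever $P$ is a polynomial. Property (2) follows from the boundedly convergent expansions

$$1=\tfrac12\sum_kF_0(\cdot-k),\qquad K_j=K_j(-\infty)+\sum_{k\ge0}F_j(\cdot-k).\qquad\square$$

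## 5. Approximation Results

We begin with the Jackson-type inequality. Let $\omega_s$ be the modulus of smoothness of order $s$ on $[a,b]$, and let $W^s_\infty$ consist of the functions with a Lipschitz derivative of order $s-1$.

**Theorem 2.** *Let $\Phi\in\mathcal E$ satisfy (4). There are $C,\delta>0$ such that, for $f\in C([a,b],\mathbb C)$ and $n(b-a)\ge s$,*

$$\|\Theta_{n,s}f-f\|_\infty\le C\Bigl(\omega_s\bigl(f,\tfrac1n\bigr)+e^{-\delta\sqrt n}\|f\|_\infty\Bigr).$$

*In particular, the error is $O(n^{-s})$ for $f\in W^s_\infty$.*

**Proof.** Fix $x\in[a,b]$. Lagrange's formula gives, for every $k\in\mathbb Z$,

$$|y_k(f)|\le C(1+|nx-k|)^{s-1}\max\bigl\{|f(x')|:x'\in[a,b],\ n|x'-x|\le|nx-k|+s\bigr\}.\tag{7}$$

Let $U_nf(x)=\sum_{k\in\mathbb Z}y_k(f)\Phi(nx-k)$. By (7), $|U_nf(x)|\le C\|f\|_\infty$. The terms omitted from $\Theta_{n,s}$ have $|nx-k|\ge\sqrt n$, so they contribute at most $Ce^{-\delta\sqrt n}\|f\|_\infty$.

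Let $v\in W^s_\infty$, and let $P$ be its Taylor polynomial of degree $s-1$ at $x$. By (4), $U_nP=P$. Applying (7) to $v-P$, we obtain

$$|U_nv(x)-v(x)|\le\frac{C\|v^{(s)}\|_{L^\infty}}{n^s}\sum_k(1+|nx-k|)^{2s-1}|\Phi(nx-k)|\le\frac{C\|v^{(s)}\|_{L^\infty}}{n^s}.$$

By Johnen's theorem ([16], Chapter 6, Theorem 2.4), $v$ can be chosen so that $\|f-v\|_\infty+n^{-s}\|v^{(s)}\|_{L^\infty}\le C\omega_s(f,1/n)$. Writing $f=(f-v)+v$ completes the proof. □

The next theorem is the main step toward the lower bound. Far above the real axis, the differences $F_j$ split into $s$ separate pieces, one for each direction. We show that $s$ such pieces cannot add up to a polynomial of degree $s$ or more.

**Theorem 3.** *Let $\mathcal K$ be a finite family of admissible networks with at most $s$ directions in total. Every polynomial in $\Pi(\mathcal K)$ has degree less than $s$.*

**Proof.** We may assume that there are exactly $s$ directions $\theta_1,\dots,\theta_s$, and that $K_j=\Psi_j\circ H$ for $0\le j\le m$, with a common first layer $H=(h_1,\dots,h_N)$.

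*Step 1: Continuation.* Form $H^\nu$ from $H$ by replacing every neuron of direction $\theta_\mu$, $\mu\ne\nu$, with the constant $\operatorname{sgn}(\theta_\nu-\theta_\mu)$. Put

$$K_j^\nu=\Psi_j\circ H^\nu,\qquad F_j^\nu=K_j^\nu-K_j^\nu(\cdot-1).$$

Parts (1) and (2) of Proposition 1 apply to $K_j^\nu$, with the single direction $\theta_\nu$. Let $\Omega$ be the intersection of all the sets $\Omega_{K_j}$ and $\Omega_{K_j^\nu}$. It is open, invariant under integer translations, and has countable complement. In particular, it is connected and contains a real interval.

Suppose that $P=\sum_j\sum_kc_j(k)F_j(\cdot-k)$ on $\mathbb R$, where $P$ and the $c_j$ are polynomials. The series converges locally uniformly on $\Omega$, so the identity holds there. Therefore

$$P(z+X)=\sum_j\sum_kc_j(X-k)F_j(z+k),\qquad z\in\Omega,\tag{8}$$

for integer $X$. Both sides are polynomials in $X$, so (8) holds for all $X$. Define the polynomials

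$$Q_\nu(X;z):=\sum_j\sum_kc_j(X-k)F_j^\nu(z+k),\qquad z\in\Omega .$$

Their degrees in $X$ are at most $\max_j\deg c_j$.

*Step 2: Recurrence.* If $\gamma$ has direction $\theta_\nu$, then $\gamma(\theta_\nu+i)=i(1+\theta_\nu^2)\operatorname{Re}\gamma$ is purely imaginary. By Dirichlet's theorem on simultaneous approximation, there are $y_\ell\to+\infty$ and integers $k_{\nu\ell}$ such that, with $\tau_{\nu\ell}=k_{\nu\ell}+iy_\ell$,

$$k_{\nu\ell}-\theta_\nu y_\ell\to0,\qquad e^{-\gamma\tau_{\nu\ell}}\to1\tag{9}$$

for every $\nu$ and every slope $\gamma$ of direction $\theta_\nu$.

Fix $z\in\Omega$. The constants below may depend on $z$. For each neuron, the numbers $\alpha e^{-\gamma(z+k)}$, $k\in\mathbb Z$, avoid $-1$ and accumulate only at $0$ and $\infty$. Hence (9) gives

$$\sup_{k\in\mathbb Z}|H^\nu(z+\tau_{\nu\ell}+k)-H^\nu(z+k)|\to0.\tag{10}$$

The closure of $\{H^\nu(z+k):k\in\mathbb Z\}$ adds only two points of $\{-1,1\}^N$. It is thus a compact set on which all $\Psi_j$ are defined. On a fixed neighbourhood of it, the $\Psi_j$ are holomorphic with bounded gradients.

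It follows that, for large $\ell$, every $K_j^\nu$ is defined on $z+iy_\ell+\mathbb Z$, and

$$F_j^\nu(z+\tau_{\nu\ell}+k)\to F_j^\nu(z+k),\qquad|F_j^\nu(z+\tau_{\nu\ell}+k)|\le Ce^{-\delta|k|}.$$

The bound comes from Proposition 1(1) for large $|k|$, and from the convergence for the remaining $k$. By dominated convergence,

$$Q_\nu(\cdot\,;z+\tau_{\nu\ell})\to Q_\nu(\cdot\,;z)\quad\text{coefficientwise}.\tag{11}$$

*Step 3: Splitting.* We claim that, for large $\ell$, we have $z+iy_\ell\in\Omega$ and

$$\Bigl|F_j(z+iy_\ell+k)-\sum_{\nu=1}^sF_j^\nu(z+iy_\ell+k)\Bigr|\le Ce^{-\delta(|k|+y_\ell)},\qquad k\in\mathbb Z.\tag{12}$$

For $s=1$ this is clear, since $K_j=K_j^1$. Let $s\ge2$. Given $k$, choose $\nu$ so that $k_{\nu\ell}$ is nearest to $k$. For $\mu\ne\nu$,

$$|k-k_{\mu\ell}|\ge\tfrac12|k_{\nu\ell}-k_{\mu\ell}|\ge cy_\ell .$$

Since $k_{\mu\ell}=O(y_\ell)$, this gives $|k-k_{\mu\ell}|\ge c(|k|+y_\ell)$. Also, $k-k_{\mu\ell}$ has the sign of $\theta_\nu-\theta_\mu$.

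By Proposition 1(1), each term $F_j^\mu(z+iy_\ell+k)$ with $\mu\ne\nu$ is at most $Ce^{-\delta(|k|+y_\ell)}$ in modulus. By (2), the same bound holds for $H-H^\nu$ at $z+iy_\ell+k$ and at $z+iy_\ell+k-1$. By (10), the values of $H$ and $H^\nu$ at these points, and the segments joining them, lie in the neighbourhood found in Step 2. So $K_j$ is defined at these points, and $F_j-F_j^\nu$ obeys the same bound at $z+iy_\ell+k$. This proves the claim.

Now fix $u\in\mathbb R$, and use (8) at the point $z+iy_\ell$ with $X=uy_\ell$. Apply (12), and shift the index by $k_{\nu\ell}$ in the $\nu$-th sum. We obtain

$$P\bigl(z+(u+i)y_\ell\bigr)=\sum_{\nu=1}^sQ_\nu\bigl(uy_\ell-k_{\nu\ell};\,z+\tau_{\nu\ell}\bigr)+o(1).\tag{13}$$

*Step 4: The leading coefficients.* Suppose that $\deg P\ge s$. Let $d$ be the largest degree among $P$ and all the $Q_\nu(\cdot\,;z)$, where $z$ ranges over the whole of $\Omega$. Then $d\ge s$. Choose $z\in\Omega$ so that the coefficients $p,q_1,\dots,q_s$ of $X^d$ in $P,Q_1(\cdot\,;z),\dots,Q_s(\cdot\,;z)$ are not all zero.

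Since $z+\tau_{\nu\ell}\in\Omega$, the polynomials on the right of (13) have degree at most $d$. Divide (13) by $y_\ell^d$ and let $\ell\to\infty$. By (9) and (11),

$$p\,(u+i)^d=\sum_{\nu=1}^sq_\nu(u-\theta_\nu)^d,\qquad u\in\mathbb R.$$

The $s+1\le d+1$ numbers $-i,\theta_1,\dots,\theta_s$ are distinct. By Vandermonde's determinant, the corresponding $d$-th powers are linearly independent. This is a contradiction. □

We can now prove the lower bound.

**Theorem 4.** *Let $\mathcal K$ be a finite family of admissible networks, of any depth, with at most $s$ directions in total. There is $\kappa=\kappa(\mathcal K)>0$ with the following property. Let $f\in C([a,b],\mathbb C)$, let $g_n\in S_n(\mathcal K)$ be a moderate sequence, and put $E_n=\|f-g_n\|_\infty$. Then:*

*(1) If $f\in C^s([a,b],\mathbb C)$, then*

$$\liminf_{n\to\infty}n^sE_n\ge\kappa\|f^{(s)}\|_\infty .$$

*(2) If $E_n=O(n^{-s})$, then $f\in W^s_\infty$ and $\kappa\|f^{(s)}\|_{L^\infty}\le\limsup_{n\to\infty}n^sE_n$.*

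*(3) If $E_n=o(n^{-s})$, then $f$ is a polynomial of degree less than $s$.*

**Proof.** Take $\mathcal P$ from Proposition 3. Let $\rho$ be the least nonnegative integer for which $\mathcal P$ does not fix $t^\rho$. The operator fixes constants. By Proposition 3(3) and Theorem 3, it does not fix $t^s$. Hence $1\le\rho\le s$. The function

$$\chi(t):=\frac1{\rho!}\int W(t,u)(u-t)^\rho\,du=\frac1{\rho!}\Bigl(\int W(t,u)u^\rho\,du-t^\rho\Bigr)$$

is $1$-periodic and not identically zero. Fix $t_0$ with $\chi(t_0)\ne0$.

Put $\mathcal P_nv(x)=\int W(nx,u)v(u/n)\,du$. This operator fixes $S_n(\mathcal K)$. If $v\in C^\rho(\mathbb R)$ and $v^{(\rho)}$ is bounded, Taylor's formula gives

$$\bigl|n^\rho(\mathcal P_nv-v)(x)-\chi(nx)v^{(\rho)}(x)\bigr|\le C\int_{\mathbb R}e^{-\delta|u|}\max_{|y-x|\le|u|/n}\bigl|v^{(\rho)}(y)-v^{(\rho)}(x)\bigr|\,du.\tag{14}$$

For a compact interval $J\subset(a,b)$ and bounded continuous $v$, Proposition 3(1) gives

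$$\|(\mathcal P_nv)^{(r)}\|_J\le C_rn^r\bigl(\|v\|_\infty+e^{-cn}\|v\|_{\mathbb R}\bigr).\tag{15}$$

Here $c>0$ depends on $J$ and $r$, but $C_r$ does not depend on the intervals.

*Part (1).* Extend $f$ to a compactly supported $C^s$ function on $\mathbb R$. We have $\mathcal P_nf-f=\mathcal P_n(f-g_n)-(f-g_n)$. Since $(g_n)$ is moderate, (15) yields

$$\|\mathcal P_nf-f\|_J\le(1+C_0)E_n+O(e^{-cn/2}).$$

Given $x\in(a,b)$, choose $x_n\to x$ with $nx_n\in t_0+\mathbb Z$. By (14), $n^\rho(\mathcal P_nf-f)(x_n)\to\chi(t_0)f^{(\rho)}(x)$. Therefore

$$\liminf_{n\to\infty}n^\rho E_n\ge\frac{|\chi(t_0)|}{1+C_0}\|f^{(\rho)}\|_\infty .$$

This is the assertion if $\rho=s$. If $\rho<s$ and $f^{(s)}\not\equiv0$, then $f^{(\rho)}\not\equiv0$, and so $n^sE_n\to\infty$.

*Part (2).* Let $L=\limsup n^\rho E_n<\infty$. The difference $g_{2n}-g_n$ belongs to $S_n(\mathcal K')$, where $\mathcal K'$ consists of the admissible networks $K_j(t)$, $K_j(2t)$ and $K_j(2t-1)$. Apply (15) to the projection associated with $\mathcal K'$:

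$$\|(g_{2n}-g_n)^{(\rho+1)}\|_J\le(CL+o(1))\,n .$$

From now on, let $n$ run through the powers of $2$. Summing these estimates gives

$$\|g_n^{(\rho+1)}\|_J\le(CL+o(1))\,n.\tag{16}$$

Since $g_n=\mathcal P_ng_n$, we also have $\|g_n^{(\rho)}\|_{\mathbb R}\le Cn^\rho\|g_n\|_{\mathbb R}\le e^{o(n)}$.

Let $J'$ be a compact interval of positive length in the interior of $J$. Use (14) with $v=g_n$ and $x\in J'$. Split the integral according to whether $[x-|u|/n,x+|u|/n]\subset J$. By (16), the first part is at most $CL+o(1)$. The second part is at most $e^{-cn+o(n)}$. Thus

$$|\chi(nx)g_n^{(\rho)}(x)|\le CL+o(1)\qquad\text{uniformly on }J'.$$

For large $n$, every point of $J'$ lies within $1/n$ of a point $x\in J'$ with $nx\in t_0+\mathbb Z$. Using (16) again, we obtain $\|g_n^{(\rho)}\|_{J'}\le CL+o(1)$, where $C$ depends only on $\mathcal K$.

Since $g_n\to f$ uniformly and $J,J'$ are arbitrary, the distribution $f^{(\rho)}$ is a function bounded by $CL$ on $(a,b)$. This is the assertion if $\rho=s$. If $\rho<s$, then $L=0$, so $f$ is a polynomial of degree less than $\rho$, and the assertion holds again.

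Part (3) follows from part (2). □

For the density of Theorem 1, Theorems 2 and 4 identify the saturation class: $\|\Theta_{n,s}f-f\|_\infty=O(n^{-s})$ if and only if $f\in W^s_\infty$. They also show what is needed to make the rate $n^{-3\lambda}$ of [1] uniform.

**Corollary 1.**

*(1) With the density $\Phi$ of Remark 1, for $f\in C^2([a,b],\mathbb C)$, $n(b-a)\ge3$ and either sign,*

$$\|\Theta_{n,3}f-f\|_\infty\le C\left(\frac{\omega_1(f''\pm f,\frac1n)}{n^2}+\frac{\|f'\|_\infty}{n^3}+e^{-\delta\sqrt n}\|f\|_\infty\right).$$

*(2) Let $\mathcal K$ be a finite admissible family, and suppose that a moderate sequence $g_n\in S_n(\mathcal K)$ satisfies $\|f-g_n\|_\infty=O(n^{-3\lambda})$. If all slopes are real and $\lambda>1/3$, then $f$ is constant. If there are at most two directions and $\lambda>2/3$, then $f$ is affine.*

**Proof.** For part (1), use Theorem 2 and

$$\omega_3(f,\tfrac1n)\le n^{-2}\omega_1(f'',\tfrac1n)\le n^{-2}\omega_1(f''\pm f,\tfrac1n)+n^{-3}\|f'\|_\infty.$$

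Part (2) is Theorem 4(3) with $s=1$ and $s=2$. □

**Remark 3.** The normalization used in [1] does not escape the lower bound. Let $A$ be an admissible network with $\sum_kA(t-k)=1$. It tends to $0$ at $\pm\infty$, so it decays exponentially. On each compact interval in $(a,b)$, the denominator $\sum_{k=\lceil na\rceil}^{\lfloor nb\rfloor}A(nx-k)$ therefore equals $1+O(e^{-cn})$. The numerators form a moderate sequence, and Theorem 4 applies to them on every such interval.

Finally, we determine which sets of slopes give high order with one hidden layer. Call $\gamma,\gamma'\in\mathbb C_+$ *resonant* if

$$\mathbb Q+\mathbb Q\,T_\gamma=\mathbb Q+\mathbb Q\,T_{\gamma'}.$$

This is an equivalence relation. For a finite nonempty set $\Gamma\subset\mathbb C_+$, let $\sigma(\Gamma)$ be the largest number of different directions within one resonance class of $\Gamma$.

**Theorem 5.** *Let $s=\sigma(\Gamma)$. Then:*

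*(1) The conclusions of Theorem 4 hold, with this $s$, for every finite family of shallow admissible networks with slopes in $\Gamma$.*

*(2) Some shallow admissible network $\Phi\in\mathcal E$ with slopes in $\Gamma$ satisfies (4), and hence the estimate of Theorem 2.*

**Proof.** *Part (1).* After enlarging the spaces $S_n$, we may assume that each $K_j$ is a single neuron. The proof of Theorem 4 used the number of directions only through Theorem 3. So it is enough to show that every polynomial $P\in\Pi(\mathcal K)$ has degree less than $\sigma(\Gamma)$.

Write $\Delta_\tau g=g(\cdot+\tau)-g$. Call $\tau$ a *generalized period* of $g$ if $\Delta_\tau^qg=0$ for some $q$. The generalized periods form a group. We use the following fact, which is of the type of Montel's extension [17] of Jacobi's theorem.

*If $g$ is meromorphic on $\mathbb C$ and has rationally independent generalized periods $1,\tau,\tau'$, with $\tau\notin\mathbb R$, then $g$ is a polynomial.*

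To prove it, note that the translates of $g$ by $\mathbb Z+\tau\mathbb Z+\tau'\mathbb Z$ span a finite-dimensional space. This group has rank three, so it contains nonzero elements tending to $0$. Passing to the limit in difference quotients shows that the space is invariant under differentiation. Thus $g=\sum_\mu P_\mu(z)e^{\mu z}$, a finite sum with polynomial coefficients. Every exponent that occurs satisfies $e^\mu=e^{\mu\tau}=1$, so $\mu=0$.

Now group the terms of $P=\sum_j\sum_kc_j(k)F_j(\cdot-k)$ by resonance classes $\mathcal C$, and write $P=\sum_{\mathcal C}g_{\mathcal C}$. If $K_j$ has slope $\gamma$, then its term is meromorphic on $\mathbb C$, with generalized periods $1$ and $T_\gamma$. Hence $g_{\mathcal C}$ has the generalized periods $1$ and $\tau_{\mathcal C}$, where $\tau_{\mathcal C}$ is a non-real element of $\bigcap_{\gamma\in\mathcal C}(\mathbb Z+T_\gamma\mathbb Z)$. Such an element exists by resonance. For different classes, the numbers $1,\tau_{\mathcal C},\tau_{\mathcal C'}$ are rationally independent.

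For large $q$, the function

$$\prod_{\mathcal C'\ne\mathcal C}\Delta^q_{\tau_{\mathcal C'}}\,g_{\mathcal C}=\prod_{\mathcal C'\ne\mathcal C}\Delta^q_{\tau_{\mathcal C'}}\,P$$

is a polynomial. We remove the factors one at a time. If $w$ has generalized periods $1,\tau_{\mathcal C}$, and $\Delta^q_{\tau_{\mathcal C'}}w$ is a polynomial, then $\tau_{\mathcal C'}$ is also a generalized period of $w$. By the fact above, $w$ is a polynomial.

Thus each $g_{\mathcal C}$ is a polynomial. By Theorem 3, its degree is less than the number of directions in $\mathcal C$. Hence $\deg P<\sigma(\Gamma)$.

*Part (2).* Choose resonant slopes $\gamma_1,\dots,\gamma_s\in\Gamma$ with distinct directions. Write $T_{\gamma_j}=p_j+q_jT_{\gamma_1}$ with $p_j,q_j\in\mathbb Q$. All periods have positive imaginary part, so $q_j>0$. Choose $M\in\mathbb N$ such that every $M_j=Mq_j$ is an integer. Then

$$\frac\pi{M_j\gamma_j}=\frac\pi{M\gamma_1}-i\,\frac{p_j}{2M_j}.$$

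The rational numbers $p_j/(2M_j)$ are distinct, because the directions are distinct. Theorem 1 gives a density satisfying (4), with slopes $M_j\gamma_j$. Proposition 2 rewrites it as a shallow admissible network with slopes $\gamma_j$. □

For almost every tuple of complex slopes, no two are resonant. The best order with one hidden layer is then $1/n$, however many slopes there are.

## 6. Conclusions

For fixed admissible densities and moderate approximants, the best order available with $s$ first-layer directions is exactly $n^{-s}$. With real slopes, the uniform rate of [1] cannot be improved beyond $1/n$ for any nonconstant function, whatever the depth, the deformation parameters or the coefficients. With resonant complex slopes, the same activation function gives every order in one hidden layer. Three directions are necessary and sufficient for the uniform order $n^{-3}$ on $C^3$.

These results are univariate, and the constant $\kappa$ depends on the chosen networks. They do not cover densities that change with $n$, or complex networks that meet a pole when their first layer takes values in $\{-1,1\}^N$.

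## References

1. Anastassiou, G.A.; Karateke, S. Parametrized half-hyperbolic tangent function-activated complex-valued neural network approximation. *Symmetry* **2024**, *16*, 1568.
2. Anastassiou, G.A. Rate of convergence of some neural network operators to the unit-univariate case. *J. Math. Anal. Appl.* **1997**, *212*, 237–262.
3. Costarelli, D.; Spigler, R. Approximation results for neural network operators activated by sigmoidal functions. *Neural Netw.* **2013**, *44*, 101–106.
4. Costarelli, D.; Vinti, G. Saturation classes for max-product neural network operators activated by sigmoidal functions. *Results Math.* **2017**, *72*, 1555–1569.
5. Costarelli, D.; Vinti, G. Voronovskaja type theorems and high-order convergence neural network operators with sigmoidal functions. *Mediterr. J. Math.* **2020**, *17*, 77.
6. Mhaskar, H.N. Neural networks for optimal approximation of smooth and analytic functions. *Neural Comput.* **1996**, *8*, 164–177.
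7. Goebbels, S. On sharpness of error bounds for univariate approximation by single hidden layer feedforward neural networks. *Results Math.* **2020**, *75*, 109.
8. Fu, Z.; Wang, Y. Optimal Sobolev approximation by deterministic and random shallow sigmoidal networks. *arXiv* **2026**, arXiv:2608.19797.
9. Maz'ya, V.; Schmidt, G. *Approximate Approximations*; American Mathematical Society: Providence, RI, USA, 2007.
10. Caragea, A.; Lee, D.G.; Maly, J.; Pfander, G.; Voigtlaender, F. Quantitative approximation results for complex-valued neural networks. *arXiv* **2021**, arXiv:2102.13092.
11. Strang, G.; Fix, G. A Fourier analysis of the finite element variational method. In *Constructive Aspects of Functional Analysis*; Cremonese: Rome, Italy, 1973; pp. 793–840.
12. de Boor, C.; DeVore, R.A.; Ron, A. The structure of finitely generated shift-invariant spaces in $L_2(\mathbb R^d)$. *J. Funct. Anal.* **1994**, *119*, 37–78.
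13. Jia, R.-Q. Shift-invariant spaces on the real line. *Proc. Amer. Math. Soc.* **1997**, *125*, 785–793.
14. Fefferman, C. Reconstructing a neural net from its output. *Rev. Mat. Iberoam.* **1994**, *10*, 507–555.
15. Vlačić, V.; Bölcskei, H. Neural network identifiability for a family of sigmoidal nonlinearities. *arXiv* **2019**, arXiv:1906.06994.
16. DeVore, R.A.; Lorentz, G.G. *Constructive Approximation*; Springer: Berlin, Germany, 1993.
17. Montel, P. Sur quelques extensions d'un théorème de Jacobi. *Prace Mat.-Fiz.* **1937**, *44*, 315–329.
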